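# Pricing for reference-dependent consumers with an unknown value function: Exact welfare guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lasaulce, Wang, Saludjian and Poor designed a block tariff for consumers who have individual reference points and a common prospect-theoretic value function. Their tariff is computed from the curvature $\alpha$ and the loss aversion coefficient $\lambda$. We determine how much welfare can be guaranteed without this knowledge. The provider knows the $K\ge2$ reference points and its convex cost, and posts personalized tariffs once. Under the assumption $\lambda\ge1$, the best guarantee over all such costs and reference points is exactly $1/2$ of the optimal welfare, in expectation. It is attained by tossing one coin between two profiles of inclining tariffs, which work for every common loss-averse S-shaped value function. No deterministic policy has a positive guarantee. If $\lambda$ may fall below $1$, by however little, the best guarantee becomes exactly $1/(1+H_{K-1})$, where $H_n=1+\frac12+\dots+\frac1n$.

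## 1. Introduction

Price-based demand response relies on a model of how consumers value power. Zhang et al. [1] replaced the usual concave model by the S-shaped value function of prospect theory [2], centered at a reference point for each consumer. Sums of sigmoidal functions are hard to maximize in general [3], but they solved the allocation problem for this class. They then gave a two-rate tariff intended to steer all consumers but one to the optimum.

That tariff uses two kinds of data. In [1], the reference points are read from past consumption. The parameters $\alpha$ and $\lambda$ describe preferences, and their selection is left there as a research direction. This raises the question of how far the pricing result can be made independent of them. For a common *concave* value function nothing is lost, as we recall in Section 4.1. For an S-shaped one, an additional unit of supply may either help a new consumer reach its reference point or take a served consumer further beyond it. The better use depends on the unknown parameters.

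Regulation under uncertain preferences goes back at least to Weitzman [4]. Our tariffs divide the supply curve among the consumers. This device comes from serial and fixed-path cost sharing [5, 6], and its interpretation as a division of the technology is due to Leroux [7]. Moulin [8] obtained a guarantee of order $1/\log K$ for serial cost sharing with concave utilities, where each bill depends on the demands of others. Blum et al. [9] bound the welfare of prices that adapt to earlier sales under production costs. Robust pricing for *revenue* is studied in [10] with convex costs and in [11] with a prospect-theoretic buyer. Gallice [12] studies welfare-maximizing rationing under reference dependence. To our knowledge, no earlier work gives a worst-case welfare guarantee, or a limit on one, for the model of [1] with unknown parameters.

Our **contributions** concern tariffs posted once, with guarantees taken over all reference points and all superlinear convex costs.

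1. We construct a policy that earns half of the optimal welfare in expectation for every common loss-averse S-shaped value function, whatever the number of consumers.
2. We prove that no policy does better, even for the two-parameter family of [1] and with tariffs of arbitrary shape. No deterministic policy has a positive guarantee.
3. We show that $\lambda=1$ is a sharp threshold. Once smaller values are admitted, the optimal guarantee is $1/(1+H_{K-1})$.

Section 2 gives the model and the main theorem. Section 3 decomposes the optimal welfare. Section 4 presents the policies and the matching bounds, and Section 5 gives an example. The longer proofs are in the Appendix.

## 2. System model

One provider serves $K\ge2$ consumers with reference points $0<r_1\le\dots\le r_K$. Put $R_k=r_1+\dots+r_k$ and $R_0=0$. A consumer with reference point $r$ has utility

$$
U(x;r)=\begin{cases}L(r)-L(r-x)&\text{if }0\le x\le r,\\ L(r)+G(x-r)&\text{if }x\ge r.\end{cases}
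$$

The pair $(L,G)$ is called the *behavior* and is common to all consumers. We always assume the first property below. The second is assumed only where stated.

*Property I (S-shape).* $L$ and $G$ are continuous, concave and nondecreasing on $[0,\infty)$, and vanish at $0$.

*Property II (loss aversion).* $L\ge G$.

For $\lambda_0>0$, let $\mathcal P(\lambda_0)$ be the class of behaviors $G(z)=z^\alpha$, $L(z)=\lambda z^\alpha$ with $0<\alpha<1$ and $\lambda\ge\lambda_0$. The model analyzed in [1] is $\mathcal P(1)$.

The cost $f$ is convex and nondecreasing, with $f(0)=0$ and $f(t)/t\to\infty$. We write $f'$ for its right derivative. Social welfare is

$$
W(x)=\sum_iU(x_i;r_i)-f(\chi),\qquad \chi=\sum_ix_i,
$$

and $W^\star$ is its maximum over $x\ge0$.

A *pricing policy* chooses tariffs $T_1,\dots,T_K:[0,\infty)\to\mathbb R\cup\{+\infty\}$, possibly at random, knowing only the reference points and $f$. Consumer $i$ sees $T_i$ and maximizes its surplus $U(x;r_i)-T_i(x)$. We require only that a finite maximum be attained. All results hold for any measurable tie-breaking.

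A policy *guarantees* $\rho\ge0$ on a class of behaviors if $\mathbb EW\ge\rho W^\star$ for all reference points, all costs and all behaviors in the class.

**Theorem 2.1.** *For every $K\ge2$ and $\lambda_0>0$, the largest guarantee on $\mathcal P(\lambda_0)$ is*

$$
\frac12\quad\text{if }\lambda_0\ge1,\qquad\qquad \frac1{1+H_{K-1}}\quad\text{if }\lambda_0<1 .
$$

*The first value is also the largest guarantee on all behaviors with Properties I and II, and the second on all behaviors with Property I. On none of these classes does a deterministic policy have a positive guarantee.*

The theorem follows from Propositions 4.3, 4.4, 4.6 and 4.7.

## 3. Decomposition of the social welfare problem

We first record the shape of an optimum. For power functions it was found in [1]; see also [12].

**Lemma 3.1.** *Some optimum has the following form, for an index $0\le J\le K$ and a number $y\ge0$: $x_i=r_i+y$ for $i\le J$, $x_{J+1}<r_{J+1}$ if $J<K$, and $x_i=0$ for $i>J+1$. Under the additional constraints $x_i\le r_i$, the same holds with $y=0$.*

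*Proof.* Let $z_i=x_i-r_i$. Up to a constant, the sum-utility is $\sum_iv(z_i)$, where $v(z)=G(z)$ for $z\ge0$ and $v(z)=-L(-z)$ for $z\le0$. Sorting the $z_i$ in decreasing order preserves the constraints $z_i\ge-r_i$.

Let $i$ be the first index with $z_i<0$, and $j$ the last with $x_j>0$. While $i<j$, move power from $j$ to $i$ until $z_i=0$ or $x_j=0$. This keeps the order and loses nothing, since $v$ is convex on $(-\infty,0]$. Finally, replace the nonnegative $z_i$ by their mean. ∎

### 3.1. Subproblem A: avoiding losses

Think of supply as the half-line $[0,\infty)$, the unit at position $t$ costing $f'(t)$. A consumer offered the interval $[s,s+r)$ at cost obtains the surplus

$$
A(s,r)=\max_{0\le x\le r}\big[U(x;r)-f(s+x)+f(s)\big]\ge0 ,
$$

which is nonincreasing in $s$. Let $W^0$ be the optimal welfare under the constraints $x_i\le r_i$. Then

$$
W^0=\sum_{k=1}^KA(R_{k-1},r_k). \tag{1}
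$$

The inequality $\le$ follows from Lemma 3.1. For $\ge$, let each consumer take its maximizer, and note that disjoint intervals of total length $\chi$ cost at least $f(\chi)$.

### 3.2. Subproblem B: obtaining gains

To enjoy gains, a consumer must first buy all of its $r$ reference units. If they end at position $e$, this obligation costs it

$$
\delta(e,r)=\max_{0\le z\le r}\big[f(e)-f(e-z)-L(z)\big]\ge0 .
$$

Indeed, substituting $z=r-x$ gives

$$
L(r)-f(s+r)+f(s)=A(s,r)-\delta(s+r,r). \tag{2}
$$

The function $\delta$ is nondecreasing in both arguments.

For $y\ge0$, define

$$
t_k=R_k+ky,\qquad e_k=t_k-y,\qquad D_k=G(y)-f(t_k)+f(e_k)-\delta(e_k,r_k).
$$

The sequence $D_k$ is nonincreasing. Take $(J,y)$ from Lemma 3.1 and place the optimal consumptions one after another on the supply line. By (2), consumer $k\le J$ contributes $A(t_{k-1},r_k)+D_k$ to $W^\star$. Consumer $J+1$, if present, contributes at most $A(t_J,r_{J+1})$. Since $t_k\ge R_k$, (1) gives

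$$
W^\star\le W^0+\sum_{k=1}^JD_k. \tag{3}
$$

## 4. Application to the pricing problem

### 4.1. Inclining tariffs from supply schedules

A *schedule* is a family of continuous, piecewise linear, nondecreasing functions $q_i\ge0$ with $\sum_iq_i(t)=t$. Here $q_i(t)$ is the part of $[0,t]$ reserved for consumer $i$. Each consumer may buy its reserved units at cost:

$$
T_i(q_i(t))=\int_0^tf'\,dq_i .
$$

Amounts outside the range of $q_i$ have infinite price. Let $\Pi$ be the sum of the consumers' maximal surpluses.

**Lemma 4.1.** *These tariffs are convex (inclining), the payments always cover the cost, and $W\ge\Pi\ge0$.*

*Proof.* Convexity holds because $f'$ is nondecreasing. Purchases $x_1,\dots,x_K$ occupy a measure on the supply line with density at most $1$ and mass $\chi$. Hence $\sum_iT_i(x_i)\ge f(\chi)$, which gives $W\ge\Pi$. In particular $T_i\ge f$, so best responses exist. Buying nothing gives surplus $0$. ∎

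**Remark.** Suppose instead that $U(x;r)=v(x-r)-v(-r)$ with $v$ concave on $\mathbb R$. A best division of $t$ units is then $q_i(t)=(r_i+y)_+$, where $y\in\mathbb R$ is fixed by the total. This is a schedule that does not depend on $v$. Since $\sum_iT_i(q_i(t))=f(t)$, it gives $\Pi\ge W^\star$. The losses in Theorem 2.1 are therefore due to the S-shape.

### 4.2. Loss-averse consumers

We build two schedules, I and II. In each, consumer $i$ first receives an interval of length $r_i$, its *base*. Supply outside the bases is *spare*. The spare supply given to consumer $i$ so far is its *headroom* $h_i$.

**Rounds.** In both schedules, $[0,r_1)$ is the base of consumer 1. Put $\tau_n=2R_n-r_1$. For $2\le n\le K$, *round* $n$ is the interval $[\tau_{n-1},\tau_n)$, cut into two half-open *slots* of length $r_n$. One slot is the base of consumer $n$ in I and is spare in II. The other is its base in II and is spare in I. Beyond $\tau_K$, supply is spare in both.

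**Marks.** Mark the positions $R_1,\dots,R_K$, which lie in $[\tau_1,\tau_K)$. If $R_l$ lies in round $n$, then $l\ge n-1$, so the next mark is at least $r_n$ further on. Thus a slot contains at most one mark. Also $R_{2i-1}\ge\tau_i$, so $R_l$ lies in a round $n>\lceil l/2\rceil$.

**Openings.** At the start of a marked slot, the schedule in which that slot is spare makes an *opening*. In its $i$-th opening, a schedule gives all supply to consumer $i$ until $h_i\ge r_i$.

The first marked slot of a round is made spare in the schedule with fewer openings so far. Ties and unmarked rounds are settled arbitrarily. The two counts then never differ by more than one. Hence the $l$-th opening overall concerns consumer $\lceil l/2\rceil$, comes after that consumer's base, and ends within its slot.

**Filling.** All other spare supply goes to the consumers with the least value of $\max(r_i,h_i)$. If some of them have $h_i<r_i$, the one of least index among these receives it. Otherwise they share it equally.

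Filling never precedes a base. While a schedule is filling in round $n$, its total headroom is below $r_2+\dots+r_n\le(n-1)r_n$. Some $i<n$ therefore has $h_i<r_n$, and takes priority over all consumers of index at least $n$.

A *copy* is a consumer in one of the two schedules. Copy $l$ is the one treated by the $l$-th opening. Given $y>0$, let $m$ be the number of consumers with $r_i<y$. Call these consumers and their copies *small*, and the others *large*. Let $\mathcal S_k$ consist of all small copies, together with the copies $l$ such that $2m<l\le m+k$ and opening $l$ starts no later than $e_k$.

The next lemma is the core of the construction. It says that the two schedules together deliver useful headroom at least as early as the allocation of Section 3.2, for all $y$ at once.

**Lemma 4.2.** *For all $y>0$, $1\le k\le K$ and $t\in[e_k,t_k]$,*

$$
\sum_{c\in\mathcal S_k}\min(h_c(t),y)\ge t-R_k .
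$$

*Proof.* See Appendix A.1.

**Proposition 4.3.** *Under Properties I and II, $\Pi_{\rm I}+\Pi_{\rm II}\ge W^\star$. Choosing between the two schedules by a fair coin therefore guarantees $1/2$.*

*Proof.* See Appendix A.2.

The schedules depend only on the reference points. Tariffs of any other shape, even if tailored to $f$, cannot improve the guarantee.

**Proposition 4.4.** *For every $K\ge2$ and $\lambda_0>0$, no policy guarantees more than $1/2$ on $\mathcal P(\lambda_0)$, and no deterministic policy guarantees more than $0$.*

*Proof.* See Appendix A.4.

Taking $\lambda_0\ge K$ shows that the bound persists under the standing assumption $(K-1)^{1-\alpha}\le\lambda$ of [1]. The proof uses a cost that rises steeply beyond a capacity. For general loss-averse behaviors, a plain quadratic cost suffices.

**Proposition 4.5.** *On the class of behaviors with Properties I and II, both bounds of Proposition 4.4 already hold for $K=2$ and $f(\chi)=\chi^2$.*

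*Proof.* See Appendix A.5.

### 4.3. Consumers who need not be loss-averse

For $1\le j\le K$, let schedule $j$ give $[R_{i-1},R_i)$ to each consumer $i\le j$ and share all later supply equally among these $j$ consumers. Put $\rho_K=1/(1+H_{K-1})$.

**Proposition 4.6.** *Choose schedule $j<K$ with probability $\rho_K/j$, and schedule $K$ with probability $\rho_K$. This guarantees $\rho_K$ under Property I alone.*

*Proof.* Take $(J,y)$ from Lemma 3.1. In schedule $j$, each consumer $k\le j$ can buy $r_k+y$, for a total payment of $f(t_j)$. By (2),

$$
\Pi_j\ge\sum_{k\le j}\big[A(t_{k-1},r_k)+D_k\big]\ge jD_j .
$$

If $J=K$, the middle expression for $j=K$ equals $W^\star$. If $J<K$, then $\Pi_K\ge W^0$ by (1), and we apply (3). In both cases $W^\star\le\Pi_K+\sum_{j<K}\Pi_j/j$. Lemma 4.1 completes the proof. ∎

**Proposition 4.7.** *For every $K\ge2$ and $0<\lambda_0<1$, no policy guarantees more than $\rho_K$ on $\mathcal P(\lambda_0)$.*

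*Proof.* See Appendix A.6.

**Remark.** The threshold has a simple explanation. For $\lambda\ge1$, the consumption that maximizes $U(x;r)/x$ is at most $2r$, so the reference point reveals the size of a marginal consumer's demand. For $\lambda<1$ and $\alpha$ near $1$, that consumption can be an arbitrarily large multiple of $r$. The provider must then prepare for every scale.

## 5. Numerical illustration

Take the data of [1]: $r=(1,1.5,2,2.5,3)$ kW and $f'(t)=0.5+0.1t$. The marks are $1,\,2.5,\,4.5,\,7,\,10$. The schedules of Section 4.2 begin as follows.

| Supply | Schedule I | Schedule II |
|---|---|---|
| $[0,1)$ | base of 1 | base of 1 |
| $[1,2.5)$ | headroom of 1 | base of 2 |
| $[2.5,4)$ | base of 2 | headroom of 1 |
| $[4,6)$ | headroom of 2; from 5.5, of 1 and 2 | base of 3 |
| $[6,8)$ | base of 3 | headroom of 2; from 7.5, of 1 and 2 |
| $[8,10.5)$ | headroom of 3; from 10, of 1 and 2 | base of 4 |
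| $[10.5,13)$ | base of 4 | headroom of 1 and 2; from 11, of 3 |

Under schedule I, the marginal price of consumer 2 rises linearly from $0.75$ to $1.05$ over its first $3$ kW. Under schedule II, it rises from $0.60$ to $0.75$ up to the reference point and then jumps to $1.10$.

## 6. Conclusion

For tariffs posted once, not knowing $(\alpha,\lambda)$ in the model of [1] costs exactly a factor of two in the worst case. The factor stays the same if the entire loss-averse value function is unknown. It becomes $1+H_{K-1}$ as soon as loss aversion may fail.

Our bounds do not cover providers that adjust prices after observing consumption. The exact guarantee also remains open when the behavior is a power function and the cost is quadratic at the same time. In that case, for $\lambda\ge1$, we prove only that it is at least $1/2$.

## Appendix

### A.1. Proof of Lemma 4.2

Let $M$ be the left-hand side. Since $t-R_k\le ky$, it suffices to prove either $M\ge ky$ or $M\ge t-R_k$. Call a schedule *saturated* if all its small copies have headroom at least $y$ at position $t$. If $m=0$, both schedules are saturated. The large openings are those of index above $2m$. We use three facts.

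**(a)** *In an unsaturated schedule, all spare supply up to $t$ is counted in $M$, except possibly that used in large openings.* Some small consumer has $\max(r_i,h_i)<y$ throughout. Filling therefore serves only small consumers with headroom below $y$, and so do small openings. Note also that the two schedules together have at least $u-r_1$ spare supply up to any position $u$.

**(b)** *If a schedule is saturated, or opening $2m+1$ has started, then the small copies contribute at least $my$.* Only the case of two unsaturated schedules needs proof, and there $m\ge1$. Opening $2m+1$ starts after $R_{2m}$. By (a), the small copies have by then contributed at least $R_{2m}-r_1\ge my$.

**(c)** *If $2m<l\le m+k$ and the slot of opening $l$ has ended by $t$, then copy $l$ contributes $y$.* The slot has length at least $r_{\lceil l/2\rceil}\ge y$, so it started by $t-y\le e_k$. The copy thus lies in $\mathcal S_k$, and its headroom is at least $y$.

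Suppose $k\le m$. If (b) applies, then $M\ge ky$. Otherwise (a) gives $M\ge t-r_1$.

Now let $k>m$. If opening $m+k+1$ has started, (b) and (c) give $M\ge my+(k-m)y$. We may therefore assume that all openings started by $t$ have index at most $m+k$.

*Case 1: neither schedule is saturated.* Then $m\ge1$. Since $\lceil l/2\rceil\le l-m$ for $l>2m$, the large openings use at most $R_k-R_m$. By (a),

$$
M\ge t-r_1-(R_k-R_m)\ge t-R_k .
$$

*Case 2: both are saturated.* The small copies contribute $2my$, which suffices if $k\le2m$. Otherwise, copies $2m+1,\dots,k-1$ contribute $y$ each by (c). Opening $k$ starts by $R_k\le e_k$, so copy $k$ contributes at least $t-e_k$. Hence $M\ge(k-1)y+t-e_k=t-R_k$.

*Case 3: exactly one is saturated, say II.* Then $m\ge1$, and II contributes at least $my$. Let $n$ be the round containing $t$, with $n=K+1$ if $t\ge\tau_K$.

Each spare slot of I in rounds $m+1,\dots,n-1$ contributes at least $y$. This follows from (c) if the slot contains a large opening, and from (a) otherwise. So $M\ge ky$ if $n>k$.

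Assume $n\le k$. Schedule I has had at least $t-R_n$ spare supply. Let $\nu$ be the number of large openings it has started. Each uses at most $r_n$, and $(k-n)r_n\le R_k-R_n$. If $\nu\le k-n$, then (a) gives $M\ge t-R_k$.

Assume $\nu\ge k-n+1$. Then $\nu\ge1$, so $n\ge m+2$. The spare slot of I in round $m+1$ contains no large opening and contributes its whole length $r_{m+1}$. Schedule II made at least $\nu-1$ large openings in slots preceding the latest opening of I. Therefore

$$
M\ge r_{m+1}+(n-m-2)y+(m+\nu-1)y=r_{m+1}+(n+\nu-3)y .
$$

This is at least $ky$ if $\nu\ge k-n+2$, or if $r_{m+1}\ge2y$.

There remains the case $\nu=k-n+1$ and $r_{m+1}<2y$. The large openings of I other than the first use at most $R_k-R_n$. The first leaves at most $y$ uncounted: if it started by $e_k$, at most $r_{m+1}-y$ is uncounted, and otherwise it has used less than $y$. Adding the contribution of II,

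$$
M\ge(t-R_n)-(R_k-R_n)-y+my\ge t-R_k .\qquad∎
$$

### A.2. Proof of Proposition 4.3

For a copy $c$ with base $[s,s+r)$, put $A_c=A(s,r)$ and $\delta_c=\delta(s+r,r)$. Its surplus $\Pi_c$ is at least $A_c$.

*Losses.* Discard one copy of consumer 1. The remaining bases tile $[0,\tau_K)$, with lengths $r_1,r_2,r_2,\dots,r_K,r_K$ in this order. Apply (1) to the population with these reference points. It contains the original population, so

$$
\sum_cA_c\ge W^0. \tag{4}
$$

Take $(J,y)$ from Lemma 3.1. If $J=0$ or $y=0$, the sum in (3) is nonpositive and we are done. Assume $J\ge1$ and $y>0$, and put $g=G(y)/y$.

Lowering the optimal $x_1$ by $\varepsilon\le y$ loses at most $g\varepsilon$ in utility, by concavity. By optimality it saves at most $g\varepsilon$ in cost. Hence $f'\le g$ on $[0,t_J)$.

*Gains.* Copy $c$ can buy its base and $\min(h_c(t_J),y)$ further units. Since $G(z)\ge gz$ on $[0,y]$, (2) gives

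$$
\Pi_c\ge A_c-\delta_c+\int_0^{t_J}(g-f')\,d\min(h_c,y). \tag{5}
$$

Let $M(t)=\sum_{c\in\mathcal S_J}\min(h_c(t),y)$. Let $M^\star(t)$ be the length of $[0,t]\cap\bigcup_{k\le J}[e_k,t_k]$. It equals $t-R_k$ on $[e_k,t_k]$ and is constant between these intervals.

Since $\mathcal S_k\subseteq\mathcal S_J$ for $k\le J$, Lemma 4.2 gives $M\ge M^\star$ on $[0,t_J]$. The weight $g-f'$ is nonnegative and nonincreasing on $[0,t_J)$. Integration by parts therefore yields

$$
\int_0^{t_J}(g-f')\,dM\ge\int_0^{t_J}(g-f')\,dM^\star=\sum_{k\le J}\big[G(y)-f(t_k)+f(e_k)\big]. \tag{6}
$$

*Small copies.* For these, the term $\delta_c$ can be dropped from (5). This is clear if $h_c(t_J)=0$. Otherwise the base ends at some $e\le t_J$, and for $z\le r<y$,

$$
f(e)-f(e-z)\le gz\le G(z)\le L(z).
$$

So $\delta_c=0$. This is the only use of Property II.

*Large copies.* The large copies in $\mathcal S_J$, if any, are $2m+1,\dots,l^\star$ for some $l^\star\le m+J$. Order all $2K$ bases by their right endpoints. For $2m<l\le m+J$, the $l$-th base has length $r_{\lceil l/2\rceil}\le r_{l-m}$ and ends no later than

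$$
\sum_{j\le l}r_{\lceil j/2\rceil}\le R_m+R_{l-m}\le my+R_{l-m}\le e_{l-m}.
$$

Its value of $\delta$ is therefore at most $\delta(e_{l-m},r_{l-m})$.

Copies $2m+1,\dots,l^\star$ own the bases with these same indices, in some order, with one possible exception. If $l^\star$ is odd, copy $l^\star$ may own base $l^\star+1$. That base has length at most $r_J$ and ends by the start of opening $l^\star$, hence by $e_J$. We charge it to $\delta(e_J,r_J)$, which the other copies do not use. In all cases,

$$
\sum_{c\in\mathcal S_J\text{ large}}\delta_c\le\sum_{k\le J}\delta(e_k,r_k). \tag{7}
$$

Sum (5) over $\mathcal S_J$, and use $\Pi_c\ge A_c$ for the other copies. By (4), (6), (7) and (3),

$$
\Pi_{\rm I}+\Pi_{\rm II}\ge W^0+\sum_{k\le J}D_k\ge W^\star .\qquad∎
$$

### A.3. Tariffs act as quotas

The proofs of Propositions 4.4 and 4.7 use the instances

$$
C=\tfrac1{20},\qquad r_1=\dots=r_{K-1}=r<C,\qquad r_K=C,\qquad f(\chi)=b\chi+B(\chi-C)_+^2 .
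$$

Write $N_i(x)=U(x;r_i)-bx$.

**Lemma A.1.** *Fix $r$, $b>0$, $\eta>0$ and finitely many test behaviors in $\mathcal P(\lambda_0)$ with $\alpha>1/2$. For large $B$, every policy that guarantees some $\rho\ge0$ on $\mathcal P(\lambda_0)$ admits random variables $\bar x_i\ge0$ such that*

$$
\mathbb E\Big(\sum_i\bar x_i-C\Big)_+\le\eta
$$

*and, under every test behavior and every realization of the tariffs,*

$$
W\le\sum_i\max\{N_i(x):0\le x\le\min(\bar x_i,2C)\}. \tag{8}
$$

*Proof.* Let $\bar U$ be the utility with $\alpha=1/2$ and with $\lambda$ larger than in all test behaviors. Let $\bar x_i$ be the consumption under $\bar U$.

For $0<z\le2C<e^{-2}$, the quantity $\alpha z^{\alpha-1}$ is strictly decreasing in $\alpha\in[\frac12,1]$. Hence $\bar U(\cdot\,;r_i)-U(\cdot\,;r_i)$ is strictly increasing on $[0,2C]$ for every test utility $U$. Adding the two best-response inequalities shows that any test consumption $x_i\le2C$ satisfies $x_i\le\bar x_i$.

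There is a constant $\kappa$, independent of $B\ge1$, such that $W\le\kappa-\frac B2(\chi-C)_+^2$ under $\bar U$ and under all test behaviors. Since $\mathbb EW\ge0$ under $\bar U$, the expected excess is at most $\sqrt{2\kappa/B}$.

For large $B$, a load $\chi>2C$ gives $W\le0$, and (8) holds because its right side is nonnegative. If $\chi\le2C$, use $W\le\sum_iN_i(x_i)$ and $x_i\le\bar x_i$. ∎

All lower bounds on $W^\star$ used with this lemma come from loads at most $C$, so they do not depend on $B$.

### A.4. Proof of Proposition 4.4

We may assume $\lambda_0\ge1$. Let a policy guarantee $\rho$, and fix $\varepsilon\in(0,1)$.

*First test.* Take $(\alpha,\lambda)=(3/4,\lambda_0)$. Choose $b>\lambda_0$ so large that $N_K\le0$, which is possible because $U(x;C)/x$ is bounded. Put

$$
w=\tfrac12\max_{0\le x\le C}(x^{3/4}-bx)>0 .
$$

Choose $\sigma\in(0,C)$ with $K(2\sigma)^{3/4}\le\varepsilon w$. For all small $r$, we have $W^\star\ge w$ and $K\lambda_0r^{3/4}\le\varepsilon w$.

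*Second test.* Take $\alpha$ near $1$ and $\lambda=b(C-\sigma)/(C^\alpha-\sigma^\alpha)$. As $\alpha\to1$, $\lambda$ tends to $b>\lambda_0$. The function $N_K$ is convex on $[0,C]$ and vanishes at $0$ and $C-\sigma$, so it is nonpositive between them. Moreover,

$$
W^\star\ge N_K(C)=b\,\frac{C\sigma^\alpha-\sigma C^\alpha}{C^\alpha-\sigma^\alpha}\sim(1-\alpha)\,\frac{bC\sigma\ln(C/\sigma)}{C-\sigma}.
$$

For $i<K$ we have $N_i\le\lambda r^\alpha+b^{-\alpha/(1-\alpha)}$, and the last term is $o(1-\alpha)$ since $b>1$. Fix $\alpha$, and then a small $r$, so that $\sum_{i<K}\max N_i\le\varepsilon N_K(C)$.

Apply Lemma A.1 with $\eta=\varepsilon\sigma$, and consider the events

$$
E_1=\Big\{\max_{i<K}\bar x_i\ge2\sigma\Big\},\qquad E_2=\{\bar x_K>C-\sigma\}.
$$

By (8), the first test gives $W\le2\varepsilon W^\star$ outside $E_1$, and the second gives $W\le\varepsilon W^\star$ outside $E_2$. Thus

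$$
\rho\le\Pr(E_1)+2\varepsilon,\qquad\rho\le\Pr(E_2)+\varepsilon .
$$

On $E_1\cap E_2$, the sum $\sum_i\bar x_i$ exceeds $C$ by at least $\sigma$. By Markov's inequality, $\Pr(E_1\cap E_2)\le\varepsilon$. Hence $2\rho\le1+4\varepsilon$. For a deterministic policy one of the two events fails, so $\rho\le2\varepsilon$. Let $\varepsilon\to0$. ∎

### A.5. Proof of Proposition 4.5

Let $\mu>0$ be small and $(r_1,r_2)=(\mu^4,1)$. Consider three loss-averse behaviors:

$$
\begin{aligned}
L_1(z)&=\mu\min(z,\mu), & G_1&=L_1,\\
L_2(z)&=(1+\mu^3)\min(4z,1), & G_2&=0,\\
L_3(z)&=L_2(z)+\mu^3z, & G_3(z)&=G_1(z)+\mu^3z .
\end{aligned}
$$

The third has strictly larger marginal utility than the other two, almost everywhere. As in Lemma A.1, its consumptions $\bar x_i$ bound theirs from above. Let $E=\{\bar x_2>3/4\}$.

Under behavior 2, we have $W^\star\ge\mu^3$, while $W\le L_2(\mu^4)=O(\mu^4)$ outside $E$. So $\rho\le\Pr(E)+O(\mu)$.

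Under behavior 3, we have $U(x;r_i)-x^2\le O(\mu^2)$ for both consumers, uniformly in $x$. For consumer 2 this uses $4x-3\le x^2$ on $[0,1]$. Thus $W\le O(\mu^2)-2\bar x_1\bar x_2$, and $\mathbb EW\ge0$ forces $\mathbb E[\bar x_1\mathbf 1_E]=O(\mu^2)$.

Under behavior 1, we have $U(x;1)\le x^2$, so $W\le\mu x_1-x_1^2$ and $W^\star=\mu^2/4$. Hence

$$
\rho\,\frac{\mu^2}4\le\mu\,\mathbb E[\bar x_1\mathbf 1_E]+(1-\Pr(E))\frac{\mu^2}4 .
$$

Altogether $\rho\le\min\{\Pr(E),1-\Pr(E)\}+O(\mu)$, which gives both claims. ∎

### A.6. Proof of Proposition 4.7

Let a policy guarantee $\rho$, and fix $\varepsilon\in(0,1)$. Choose $r<C/K$ with $K(r/C)^{3/4}\le\varepsilon$.

*Tests $j=1,\dots,K-1$.* Put $d_j=C/j-r$. For $b>1$ close to $1$, there is a unique $\alpha_j\in(\frac12,1)$ with $\alpha_jd_j^{\alpha_j-1}=b$. Define $\bar\lambda_j$ by

$$
\bar\lambda_jr^{\alpha_j}+d_j^{\alpha_j}=bC/j .
$$

As $b\downarrow1$, both $\alpha_j$ and $\bar\lambda_j$ tend to $1$. Since $\lambda_0<1$, we can fix $b$ so that every $\bar\lambda_j$ exceeds $\lambda_0$.

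Under $(\alpha_j,\bar\lambda_j)$, the function $N_1$ is strictly concave on $[r,\infty)$, with maximum $0$ at $C/j$. It is convex on $[0,r]$, hence nonpositive everywhere.

Raise $\bar\lambda_j$ to $\lambda_j$. This adds a constant $\gamma_j>0$ to $N_1$ on $[r,\infty)$. Make the increase so small that

- $N_1(r)<0$;
- $N_1\le0$ on $[0,(1-\varepsilon)C/j]$;
- $\lambda_j/\bar\lambda_j\le(C/r)^{1-\alpha_j}$.

Test $j$ is $(\alpha_j,\lambda_j)$. The last condition and the identity $U(x;C)=(C/r)^{\alpha_j}U(xr/C;r)$ give $N_K\le0$. Also $\max N_i=\gamma_j$ for $i<K$. Giving $C/j$ to each of $j$ such consumers shows that $W^\star\ge j\gamma_j$.

*Test $K$.* Take $\alpha=3/4$ and $\lambda\ge1$ so large that $\varepsilon\lambda C^{3/4}\ge\max(K,bC)$. Giving $C$ to consumer $K$ shows that $W^\star\ge(1-\varepsilon)\lambda C^{3/4}$. On $[0,2C]$ we have $N_K(x)\le\lambda C^{3/4}x/C+1$, and $N_i\le\lambda r^{3/4}+1$ for $i<K$.

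Apply Lemma A.1 with $\eta=\varepsilon C$. Let $n_j$ be the number of $i<K$ with $\bar x_i>(1-\varepsilon)C/j$. By (8), test $j$ gives $W\le\gamma_jn_j$, so $\mathbb En_j\ge\rho j$. Summing over horizontal layers,

$$
\mathbb E\sum_{i<K}\frac{\bar x_i}{C}\ge(1-\varepsilon)\Bigg[\sum_{j=1}^{K-2}\Big(\frac1j-\frac1{j+1}\Big)\mathbb En_j+\frac{\mathbb En_{K-1}}{K-1}\Bigg]\ge(1-\varepsilon)\rho H_{K-1}.
$$

Test $K$ gives $(1-\varepsilon)\rho\le\mathbb E\bar x_K/C+2\varepsilon$. Since $\mathbb E\sum_i\bar x_i\le(1+\varepsilon)C$, we obtain

$$
(1-\varepsilon)\,\rho\,(1+H_{K-1})\le1+3\varepsilon .
$$

Let $\varepsilon\to0$. ∎
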